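\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{OB}[theorem]{Observation}

\theoremstyle{remark}
\newtheorem{ex}[theorem]{Example}

\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\begin{document}

\title[A one-orbit proof for subgroup TPP triples]{A one-orbit proof of the normal subgroup bound for\\Triple Product Property triples of subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2011 \textsc{Hedtke} and \textsc{Murthy} proved that three subgroups $S$, $T$, $U$ of a finite group $G$ with the Triple Product Property (TPP) satisfy $|S|\cdot|T|\cdot|U|\leq|G|$ as soon as one of them is normal.

We prove this by counting a single orbit: if $S$ is normal, then $T\times U$ acts on $G/S$, and the TPP says that the point $S$ has trivial stabilizer. If $S$ has $k$ conjugates, the same orbit gives $|T|\cdot|U|\cdot(|S|+k-1)\leq k|G|$. This slightly sharpens an inequality for subgroup TPP triples due to \textsc{Blasiak}, \textsc{Cohn}, \textsc{Grochow}, \textsc{Pratt} and \textsc{Umans}.
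\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fast Matrix Multiplication and Groups}
\noindent Since \textsc{Strassen} (see \cite{Strassen}) it has been known that the exponent $\omega$ of matrix multiplication satisfies $2\leq\omega<3$. \textsc{Cohn} and \textsc{Umans} (see \cite{Cohn}) proposed to bound $\omega$ by carrying out a matrix product inside a group algebra. Their method depends on the following condition.

\begin{defi}[Triple Product Property]
For a nonempty subset $X$ of a group $G$ put $Q(X):=\{xy^{-1}:x,y\in X\}$. A triple $(S,T,U)$ of nonempty subsets of $G$ is a \emph{TPP triple} if
\[
stu=1 \quad\Longrightarrow\quad s=t=u=1
\]
for all $s\in Q(S)$, $t\in Q(T)$ and $u\in Q(U)$. Its \emph{size} is $|S|\cdot|T|\cdot|U|$. If all three members are subgroups, we speak of a \emph{subgroup TPP triple}. In that case $s$, $t$, $u$ simply range over $S$, $T$, $U$.
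\end{defi}

A TPP triple of a finite group $G$ with character degrees $d_i$ yields $(|S|\cdot|T|\cdot|U|)^{\omega/3}\leq\sum_i d_i^\omega$, see \cite[Thm.~4.1]{Cohn}. Because $\sum_i d_i^2=|G|$, a triple of size at most $|G|$ gives no information about $\omega$.

\subsection{A Short History of the Normal Subgroup Bound}\label{sub:history}
\noindent From \textsc{Hedtke} and \textsc{Murthy} (see \cite[Thm.~3.5]{HM}) we know that a subgroup TPP triple with a normal member has size at most $|G|$. We call this the \emph{normal subgroup bound}. It is the main structural result behind their subgroup search. We are aware of three proofs. In describing them we let $S$ be the normal member.

\begin{enumerate}
\item The original proof starts from two characterizations of the TPP. It shows that the cosets of $S$ which meet $T$, and those which meet $U$, form two subgroups of $G/S$ of orders $|T|$ and $|U|$ with trivial intersection. Then it applies an inequality of \textsc{Neumann} (see \cite[Obs.~3.1]{Neumann}) to a TPP triple of $G/S$.
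\item \textsc{Blasiak}, \textsc{Cohn}, \textsc{Grochow}, \textsc{Pratt} and \textsc{Umans} (see \cite[proof of Thm.~3.6]{BCGPU}) show that $(s,t,u)\mapsto stu$ is injective on $S\times(N_G(S)\cap T)\times U$. They equate two triple products, rearrange the six factors, and use a conjugation to reach the form required by the TPP. The bound is the case $N_G(S)=G$.
\item \textsc{Murthy} (see \cite[Prop.~2.7]{Murthy}) notes that $ST$ is a subgroup with $ST\cap U=1$, so that $(ST,U,1)$ is a TPP triple. Two counts of product sets, $|ST|=|S|\cdot|T|$ and $|ST|\cdot|U|\leq|G|$, complete the argument (see \cite[Lem.~3.1]{Cohn}). This is the shortest of the three proofs, and it works whenever $ST=TS$.
\end{enumerate}

\subsection{The Aim of this Work}
\noindent In section~\ref{sec:main} we prove the normal subgroup bound directly from the definition, with one use of the TPP and one count. The idea of counting in $G/S$ is that of \textsc{Hedtke} and \textsc{Murthy}. The action we use is the textbook one whose orbits on $G$ are the double cosets $TgU$. Our contribution is to apply it to the subgroup $S$, regarded as a single point.

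The last two sections are supplements, and the main proof does not depend on them. In section~\ref{sec:general} we count the same orbit without assuming normality. In section~\ref{sec:char} we recover the two characterizations of the TPP from \cite{HM}.

\section{Basic Concepts}
\noindent In this section we fix the action. All groups are finite, and we write $1$ for the trivial subgroup as well as for the identity.

\begin{defi}[two-sided action]
For subgroups $T$ and $U$ of $G$, the \emph{two-sided action} of the direct product $T\times U$ on the subsets $X\subseteq G$ is
\[
(t,u)\cdot X:=tXu^{-1}.
\]
\end{defi}

We need only one fact about a group $A$ acting on a set: if a point $x$ has trivial stabilizer, then its orbit has $|A|$ elements. Indeed, $ax=bx$ means that $b^{-1}a$ fixes $x$, and so $a=b$.

\section{A One-orbit Proof of the Normal Subgroup Bound}\label{sec:main}
\noindent In this section we prove the bound and compare the proof with the earlier ones.

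\begin{theorem}\textup{\cite[Thm.~3.5]{HM}}\label{th:main}
Every subgroup TPP triple $(S,T,U)$ of $G$ with at least one member normal in $G$ satisfies $|S|\cdot|T|\cdot|U|\leq|G|$.
\end{theorem}

\begin{proof}
Since $stu=1$ iff $tus=1$, we may rotate the triple so that $S$ is normal. Then $T\times U$ acts on $G/S$ by $(t,u)\cdot gS=t(gS)u^{-1}=tgu^{-1}S$. If $(t,u)$ fixes $S$, then $s:=tu^{-1}$ lies in $S$, and the TPP applied to $s^{-1}tu^{-1}=1$ gives $t=u=1$. So the orbit of $S$ has $|T|\cdot|U|$ points, and $|T|\cdot|U|\leq|G/S|=|G|/|S|$.
\end{proof}

The proof gives an injection $T\times U\to G/S$, so the bound also holds for infinite groups as an inequality of cardinals.

Proofs (2) and (3) of subsection~\ref{sub:history} are already short, so the saving is one of steps more than of lines. Compared with (2), there is no equation in six elements to rearrange and no conjugated element to keep track of. Compared with (3), there is no auxiliary subgroup $ST$, no second TPP triple, and no separate verification of $S\cap T=1$ and $ST\cap U=1$. Moreover, (3) uses twice that $|HK|=|H|\cdot|K|$ for subgroups with $H\cap K=1$. A standard proof of that formula is the count of one orbit of $H\times K$ on $G$. Above, the same count is made just once, on $G/S$, and it gives the whole theorem.

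\section{On Triples of Arbitrary Subgroups}\label{sec:general}
\noindent In this section we drop the assumption of normality. The definition of the TPP can be read as follows: for all $t\in Q(T)$ and $u\in Q(U)$,
\begin{gather}\label{eq:star}
tu\in Q(S)\quad\Longrightarrow\quad t=u=1.\tag{$*$}
\end{gather}
This is equivalent to the TPP, because $stu=1$ means $tu=s^{-1}$ and $Q(S)$ is closed under inversion. For subgroups, $tSu^{-1}=S$ implies $tu^{-1}\in S$, whether or not $S$ is normal. We conclude:

\begin{OB}\label{ob:orbit}
For every subgroup TPP triple $(S,T,U)$, the orbit of $S$ under the two-sided action of $T\times U$ consists of $|T|\cdot|U|$ sets.
\end{OB}

In theorem~\ref{th:main} normality only served to make these sets disjoint. In general we can bound their overlap.

\begin{theorem}\label{th:general}
Let $(S,T,U)$ be a subgroup TPP triple of a finite group $G$, and let $k:=[G:N_G(S)]$ be the number of conjugates of $S$. Then
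\[
|T|\cdot|U|\cdot(|S|+k-1)\leq k|G|.
\]
\end{theorem}

\begin{proof}
Let $\mathcal O$ be the orbit from observation~\ref{ob:orbit}. Each member $tSu^{-1}=(tSt^{-1})tu^{-1}$ is a right coset of a conjugate of $S$. An element of $G$ lies in exactly one right coset of each conjugate, and so in at most $k$ members of $\mathcal O$.

The identity lies in only one member, since $1\in tSu^{-1}$ gives $t^{-1}u\in S$, and so $t=u=1$ by \eqref{eq:star}. The maps $g\mapsto tgu^{-1}$ permute $\mathcal O$, so every element of $TU$ lies in only one member. There are $|T|\cdot|U|$ such elements, because \eqref{eq:star} gives $T\cap U=1$. Counting the pairs $(g,X)$ with $g\in X\in\mathcal O$ yields
\[
|S|\cdot|T|\cdot|U|\leq|T|\cdot|U|+k\bigl(|G|-|T|\cdot|U|\bigr).\qedhere
\]
\end{proof}

The case $k=1$ is theorem~\ref{th:main}. The first paragraph of the proof alone gives $|S|\cdot|T|\cdot|U|\leq k|G|$. That inequality is due to \textsc{Blasiak} et al., who derive their normalizer barrier from it (see \cite[proof of Thm.~3.6]{BCGPU}). The second paragraph supplies the extra term $k-1$. The sharper bound can be attained with a nonnormal $S$:

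\begin{ex}
Let $G=A_4$, let $V$ be its normal subgroup of order $4$, and let $T\neq U$ be subgroups of order $3$. For each $t\in T$ there is exactly one $u\in U$ with $tu\in V$. So $TU$ contains at most three elements of $V$, and it misses some involution $v$. Put $S:=\{1,v\}$. Then $tu\in S$ forces $tu=1$, and so $t=u=1$. By \eqref{eq:star}, $(S,T,U)$ is a TPP triple. We have $k=3$, and both sides in theorem~\ref{th:general} equal $36$.
\end{ex}

\section{The Two Characterizations of the Triple Product Property}\label{sec:char}
\noindent In this section we read off from \eqref{eq:star} the two results on which the original proof of theorem~\ref{th:main} rests. We include them for completeness, and the arguments are condensed forms of those in \cite{HM}. Following \textsc{Neumann} (see \cite{Neumann}), a TPP triple is \emph{basic} if each of its members contains $1$.

\begin{theorem}\textup{\cite[Thm.~3.1]{HM}}
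Subsets $S$, $T$, $U$ of $G$ that all contain $1$ form a basic TPP triple iff $Q(S)\cap Q(T)Q(U)=1$ and $Q(T)\cap Q(U)=1$.
\end{theorem}

\begin{proof}
Let $t$ and $u$ range over $Q(T)$ and $Q(U)$. The first condition says that $tu\in Q(S)$ implies $tu=1$. The second says that $tu=1$ implies $t=u=1$. Since $1\in Q(S)$, the two together are equivalent to \eqref{eq:star}.
\end{proof}

\begin{theorem}\textup{\cite[Thm.~3.3]{HM}}
Let $S$ be a subgroup of $G$. If $(S,T,U)$ is a basic TPP triple, then each of $T$ and $U$ meets every right coset of $S$ at most once, and $S$ is the only right coset that meets both. The converse holds if $T$ and $U$ are subgroups.
\end{theorem}

\begin{proof}
Let the triple be a basic TPP triple. If $t,t'\in T$ satisfy $St=St'$, then $t't^{-1}\in S$, and \eqref{eq:star} with $u=1$ gives $t=t'$. The set $U$ is treated in the same way. The coset $S$ meets both $T$ and $U$ in $1$. If $St=Su$ with $t\in T$ and $u\in U$, then $tu^{-1}\in S$ with $t\in Q(T)$ and $u^{-1}\in Q(U)$, and so $t=u=1$.

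For the converse let $t\in T$ and $u\in U$ satisfy $tu\in S$. The coset $St=Su^{-1}$ meets both subgroups, so it is $S$. But $1$ is the only element of $T$ in $S$, and the only element of $U$ in $S$. Hence $t=u=1$, which proves \eqref{eq:star}.
\end{proof}

\end{document}
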